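# Two bits per parameter: logistic embeddings beyond the spectral regime

Claude

*Autonomous unpublished manuscript*

## Abstract

Logistic PCA and word2vec with negative sampling fit binary data by a low-rank matrix of logits. How much likelihood can such a model gain on pure noise? This quantity is the null value of the likelihood ratio statistic for the rank, and it measures how much the embedding can memorize. For an $n\times m$ matrix of fair coins with $m\asymp n$ and fixed dimension $d$, existing methods place it between the orders $d(n+m)$ and $d(n+m)\log n$. We prove that it equals $(2+o(1))\,d(n+m)$ bits. The spectral method that governs small logits gains at most about $1.44$ bits per parameter. Every nearly optimal embedding abandons that method and memorizes a few rows and columns instead. A main ingredient is an exact cross-entropy counterpart of Cover's capacity theorem, valid for every design.

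## 1. Introduction

Logistic PCA [2] and word2vec with negative sampling [3, 4] describe a binary relation by inner products. The input is a matrix $Y\in\{-1,1\}^{n\times m}$, whose rows and columns may be words and contexts, or users and items. Row $i$ receives a vector $w_i\in\mathbb R^d$ and column $j$ a vector $v_j\in\mathbb R^d$. Write $\Theta_{ij}=\langle w_i,v_j\rangle$ and
$$\phi(t)=t-\log\cosh t .$$
The function $\phi$ is concave and increasing, with $\phi(0)=0$ and $\phi(\infty)=\log 2$. The vectors are chosen to maximize
$$L(\Theta)=\sum_{i,j}\phi(Y_{ij}\Theta_{ij})=\langle Y,\Theta\rangle-\sum_{i,j}\log\cosh\Theta_{ij}. \tag{1}$$
This is the log-likelihood ratio against fair coins, and $L/\log 2$ is the number of bits saved in encoding $Y$ (see Appendix A).

Suppose that the entries of $Y$ are independent fair signs, so that there is nothing to learn. The problem we solve is to determine the asymptotics of
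$$L_d^*=\sup_{\operatorname{rank}\Theta\le d}L(\Theta).$$

We start from an idea of Jaffe et al. [1]. They expand the word2vec functional around the origin and find a spectral method, and they pair this expansion with a priori bounds on the maximizer. Applied to (1), the expansion predicts $L_d^*\approx\frac d2(\sqrt n+\sqrt m)^2$. We prove an a priori bound under which the expansion is valid for every competitive $\Theta$, once $o(n)$ rows and columns have been removed. The spectral part and the removed lines then compete for the same parameters. We solve this competition to first order. The removed lines win, and
$$L_d^*=(2\log 2+o(1))\,d(n+m).$$

Throughout, $d\ge1$ is fixed, $n\to\infty$ and $m/n\to\gamma\in(0,\infty)$. Logarithms are natural, and the constants $C,c>0$ depend only on $d$ and $\gamma$. "With high probability" means with probability tending to one. We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_\infty$ for the operator norm, the Frobenius norm and the largest absolute entry.

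## 2. Motivation and related works

Unconstrained logistic PCA has long been observed to produce diverging parameters [5, 6]. Its theory therefore usually bounds the logits or the factors. This is the case for one-bit matrix completion [7] and for the information criteria of Chen and Li [8]. Under such a constraint the gain on noise is $O(d(n+m))$, with a constant that depends on the constraint. Without it, counting sign patterns as in Srebro, Alon and Jaakkola [9] gives $O(d(n+m)\log n)$. To our knowledge, neither the order nor the leading constant of $L_d^*$ was known, even for $d=1$.

The closest work concerns logistic regression, where one family of vectors is fixed. Cover [10] showed that a linear classifier can separate two random labels per parameter. His theorem counts perfect fits, whereas cross-entropy also rewards many weak correlations. Sur, Chen and Candès [11] found that likelihood ratios for high-dimensional Gaussian designs exceed the prediction of Wilks' theorem. Chardon, Pathak and Zhivotovskiy [12] study the worst case over designs and true parameters, where a logarithmic factor appears, and also treat parameters near the origin. Theorem 3.5 below gives the exact worst-case mean at the origin, for every sample size and dimension.

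Capacity in bits per parameter has also been measured for language models [13, 14]. Morris et al. [14] use the likelihood gained on uniformly random data, as we do. Our result computes this quantity for a bilinear model and makes no claim about transformers.

Several ingredients of the proof are borrowed. The decomposition of least absolute deviation regression over bases goes back to Koenker and Bassett [15], and its quadratic limit is treated as in Pollard [16]. Arguing one cone at a time is also familiar from extremal problems for sections and projections of polytopes. Lemma 4.3 is a standard invariance argument, as in [17]. Comparing a bilinear Gaussian process with two linear ones is due to Chevet and Gordon (see [18]). For $d\ge2$ that comparison is obstructed by nonsymmetric overlap matrices, which Panchenko [19] handles in spin glasses by synchronization. We use an elementary substitute, Lemma 4.4, together with the classical growth of the triangular truncation [20].

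## 3. Results

In §3.1 we record the spectral prediction. In §3.2 we give the true value and the shape of the optimizers. The inequality responsible for the constant is in §3.3. Proofs follow in §4 and examples in §5.

### 3.1 Small logits

The first statement is the argument of [1], applied to (1). Let $\sigma_1\ge\sigma_2\ge\dots$ be the singular values of $Y$.

**Theorem 3.1 (Spectral expansion).** *If $\|\Theta\|_\infty\le\alpha$, then*
$$0\le L(\Theta)-\Big(\langle Y,\Theta\rangle-\tfrac12\|\Theta\|_F^2\Big)\le\tfrac{\alpha^2}{12}\|\Theta\|_F^2 .$$
*In particular, if $\alpha\le 1$ and $\operatorname{rank}\Theta\le d$, then $L(\Theta)\le\frac12(1-\alpha^2/6)^{-1}\sum_{l\le d}\sigma_l^2$. The truncated singular value decomposition of $Y$ attains at least $\frac12\sum_{l\le d}\sigma_l^2$.*

For fixed $l$, the ratio $\sigma_l/(\sqrt n+\sqrt m)$ tends to $1$ in probability [21]. The spectral regime therefore gains about $\frac d2(\sqrt n+\sqrt m)^2\le d(n+m)$. This is at most $1/\log 2\approx1.44$ bits per parameter.

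### 3.2 Optimal embeddings memorize

**Theorem 3.2 (Two bits per parameter).** *For every fixed $d$,*
$$\frac{L_d^*}{d(n+m)}\longrightarrow 2\log 2\qquad\text{in probability.}$$

The upper bound follows from a stronger statement, which says that any energy spent in the spectral regime is a net loss.

**Theorem 3.3 (Localization).** *Fix $\varepsilon>0$. With high probability, the following holds for every $\Theta$ of rank at most $d$ with $L(\Theta)\ge0$. One can delete at most $n^{4/5}$ rows and $n^{4/5}$ columns so that the remaining matrix $\Theta^\circ$ satisfies $\|\Theta^\circ\|_\infty\le n^{-1/4}$ and*
$$L(\Theta)\le(2\log 2)\,d(n+m)-\tfrac1{10}\|\Theta^\circ\|_F^2+\varepsilon n .$$

If $L(\Theta)\ge L_d^*-o(n)$, it follows that $\|\Theta^\circ\|_F^2=o(n)$. All but $o(n)$ of the likelihood then comes from the deleted lines. We also obtain a rigorous form of the divergence seen in practice.

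**Corollary 3.4 (Unboundedness).** *For every $\alpha>0$ there is $c_\alpha>0$ such that, with high probability, every $\Theta$ of rank at most $d$ with $\|\Theta\|_\infty\le\alpha$ satisfies $L(\Theta)\le L_d^*-c_\alpha n$.*

### 3.3 The capacity of a fixed design

**Theorem 3.5 (Cross-entropy capacity).** *Let $x_1,\dots,x_k\in\mathbb R^d$, and let $y_1,\dots,y_k$ be independent fair signs.*

*(a) We have*
$$\mathbb E\sup_{v\in\mathbb R^d}\sum_{i=1}^k\phi(y_i\langle x_i,v\rangle)\le 2\log 2\cdot\mathbb E\min\{d,\operatorname{Bin}(k,\tfrac12)\}.$$
*The right side is the supremum of the left side over all $x_1,\dots,x_k$.*

*(b) Let $A\in\mathbb R^{d\times d}$, and let $h\sim N(0,I_d)$ be independent of $y$. Then*
$$\Gamma(y,h;x,A):=\sup_{v\in\mathbb R^d}\Big[\sum_{i=1}^k\phi(y_i\langle x_i,v\rangle)+\langle h,Av\rangle-\frac{|Av|^2}{8\log 2}\Big]$$
*satisfies $\mathbb E\,\Gamma\le 2d\log 2$.*

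In the application, the $x_i$ are the vectors of the deleted rows. The Gaussian term represents the spectral part, as seen by one column. Rows and columns each need the penalty $1/(8\log 2)\approx0.18$, and Theorem 3.1 supplies $1/2$ in total. The surplus forces localization.

### 3.4 Outlook

The argument has three parts.

1. A low-rank matrix with nonnegative likelihood ratio is small outside a few lines, so the spectral expansion applies there.
2. A Gaussian comparison separates the problem into one regression for each row and one for each column.
3. Each regression gains at most $2d$ bits on average. A multiscale construction approaches this value on both sides at once.

Our results concern fair coins and fixed dimension. We do not determine the constant for biased coins or in the presence of a signal. The fluctuations of $L_d^*$ also remain open, as does the question of whether the supremum is attained.

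## 4. Proofs

We use the following standard facts.

- **(F1)** Any $s$ real polynomials of degree at most $D$ in $q$ variables have at most $(CDs)^q$ sign patterns in $\{-,0,+\}^s$ [22].
- **(F2)** Consider finitely many affine functions on $\mathbb R^d$, including the constant $1$. Their set of sign patterns is determined by the signs of all minors of their coefficient matrix [23, §3.5].
- **(F3)** A convex $\lambda$-Lipschitz function of independent fair signs exceeds its mean by $u$ with probability at most $Ce^{-cu^2/\lambda^2}$. Also, $\|Y\|\le C\sqrt n$ with high probability [18].
- **(F4)** For $\varepsilon\le1$, an $\varepsilon$-separated set of $n\times m$ matrices of rank at most $d$ in the Frobenius unit ball has at most $(C/\varepsilon)^{Cn}$ elements [24].
- **(F5)** The matrix with entries $1/(l'-l)$ off the diagonal and zeros on it has norm at most $\pi$ (Hilbert's inequality).

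**Proof of Theorem 3.1.** Sum the inequalities $t^2/2-t^4/12\le\log\cosh t\le t^2/2$ over the entries. By the Eckart–Young theorem, the maximum of $\langle Y,\Theta\rangle-\frac\lambda2\|\Theta\|_F^2$ over matrices of rank at most $d$ is $\frac1{2\lambda}\sum_{l\le d}\sigma_l^2$. For $\lambda=1$ it is attained at the truncated singular value decomposition. ∎

### 4.1 Fixed designs

We compare logistic regression with least absolute deviation regression on a random half of the data. Let $\xi$ have the logistic law
$$\mathbb P(\xi>t)=\frac{1-\tanh t}{2}=\frac{e^{-t}}{2\cosh t},$$
and let $\delta$ be an independent fair $\{0,1\}$ variable. Differentiation shows that $\mathbb E(|\xi|-|\xi-t|)=-\log\cosh t$.

**Lemma 4.1.** *Let $\psi:\mathbb R^d\to\mathbb R$ be concave and bounded above, let $x\in\mathbb R^d$, and let $y$ be a fair sign. Then*
$$\mathbb E\sup_v\big[\psi(v)+\phi(y\langle x,v\rangle)\big]\le\mathbb E\sup_v\big[\psi(v)+2\delta\,(|\xi|-|\xi-\langle x,v\rangle|)\big].$$

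*Proof.* We may assume $x\neq0$. Maximizing first over $\{v:\langle x,v\rangle=t\}$ reduces the claim to $d=1$ and $x=1$. Every finite concave function $f$ on $\mathbb R$ satisfies
$$\sup f=f(0)+\int_0^\infty (f'(t))_+\,dt+\int_{-\infty}^0(-f'(t))_+\,dt .$$
Both integrands are convex functions of $f'(t)$, and both random terms in the lemma vanish at $0$.

Fix $t$ and put $T=\tanh t$. The derivatives of the two random terms are $y-T$ and $R=2\delta\operatorname{sign}(\xi-t)$. The variable $R$ takes the values $2,0,-2$ with probabilities $\frac{1-T}4,\frac12,\frac{1+T}4$. Split its atom at zero to form two events of probability $\frac12$, one containing $\{R=2\}$ and the other containing $\{R=-2\}$. The conditional means of $R$ on these events are $1-T$ and $-1-T$. Thus $y-T$ has the law of a conditional expectation of $R$. Apply Jensen's inequality for each $t$ and integrate. ∎

The mean residual life of $\xi$ is
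$$\ell(t)=\mathbb E[\xi-t\mid\xi>t]=\tfrac12(1+e^{2t})\log(1+e^{-2t}).$$
Its derivative $e^{2t}\log(1+e^{-2t})-1$ is increasing, because $z\log(1+1/z)$ is increasing. Hence
$$\ell(t)=\log 2-(1-\log 2)\,t+\rho(t),\qquad\rho\ge0,\qquad\rho(t)=(\log 2-\tfrac12)t^2+O(|t|^3). \tag{2}$$
In particular $\mathbb E|\xi|=\ell(0)=\log 2$. Put $\rho_*(t)=\min\{\rho(t),\rho(-t)\}$.

**Lemma 4.2.** *Let $x_1,\dots,x_k$ span a space of dimension $r$, and let $\xi_1,\dots,\xi_k$ be independent copies of $\xi$. There is a measurable maximizer $\hat v$ of $\Psi(v)=\sum_i(|\xi_i|-|\xi_i-\langle x_i,v\rangle|)$, and a random set $B$ of $r$ indices, such that*
$$\mathbb E\Big[\Psi(\hat v)+\sum_{i\notin B}\rho_*(\langle x_i,\hat v\rangle)\Big]\le r\log 2 .$$

*Proof.* Work in the span of the $x_i$. For a basis $(x_i)_{i\in B}$, let $v_B$ solve $\langle x_i,v_B\rangle=\xi_i$ for $i\in B$. For signs $s=(s_i)_{i\notin B}$, put
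$$\Omega_{B,s}=\{s_i(\xi_i-\langle x_i,v_B\rangle)>0\text{ for all }i\notin B\}.$$

*A partition into cones.* We first find a deterministic family of pairs $(B,s)$ whose events partition the sample space up to a null set, with $v_B$ optimal on $\Omega_{B,s}$.

Given positive weights $\omega_i$, define $u\in\mathbb R^k$ by $u_i=\omega_is_i$ for $i\notin B$ and $\sum_iu_ix_i=0$. Call $(B,s)$ admissible if $|u_i|\le\omega_i$ for all $i\in B$. In that case every $v$ satisfies
$$\sum_i\omega_i|\xi_i-\langle x_i,v\rangle|\ge\sum_iu_i(\xi_i-\langle x_i,v\rangle)=\sum_iu_i\xi_i .$$
On $\Omega_{B,s}$, equality holds at $v_B$. If $|u_i|<\omega_i$ for all $i\in B$, it holds only there.

For $i\in B$, the number $u_i$ does not depend on $\omega_i$. So for generic $\omega$, all admissible pairs satisfy the strict inequalities. Their events are then disjoint, since the unique minimizer determines $B$ and $s$.

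These events also cover almost everything. The weighted problem has a minimizer of the form $v_B$. Almost surely its other residuals are nonzero, and the subgradient condition says that their signs form an admissible pair with $B$.

Finally, choose the generic $\omega$ close to $(1,\dots,1)$. There are finitely many pairs, so each admissible pair is also admissible for unit weights. We set $\hat v=v_B$ on $\Omega_{B,s}$.

*The estimate on one cone.* Fix $(B,s)$, condition on $(\xi_i)_{i\in B}$, and put $\eta_i=s_i\langle x_i,v_B\rangle$ and $S=\sum_{i\notin B}\eta_i$. The variables $s_i\xi_i$ with $i\notin B$ are independent and logistic. So $\Omega_{B,s}$ has conditional probability
$$p(\eta)=e^{-S}\prod_{i\notin B}(2\cosh\eta_i)^{-1}.$$
Given this event, the absolute residuals have means $\ell(\eta_i)$. By (2),
$$\mathbb E\,\mathbf 1_{\Omega_{B,s}}\sum_{i\notin B}\big(|\xi_i-\langle x_i,v_B\rangle|-\log 2-\rho(\eta_i)\big)=-(1-\log 2)\,\mathbb E[S\,p(\eta)].$$
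The vector $\eta$ is linear in $(\xi_i)_{i\in B}$, so it has the same law as $-\eta$. Therefore
$$-\mathbb E[S\,p(\eta)]=\mathbb E\Big[S\sinh S\prod_{i\notin B}(2\cosh\eta_i)^{-1}\Big]\ge0 .$$
Summing over the partition gives
$$\mathbb E\sum_i|\xi_i-\langle x_i,\hat v\rangle|\ge(k-r)\log 2+\mathbb E\sum_{i\notin B}\rho_*(\langle x_i,\hat v\rangle).$$
Subtract this from $\mathbb E\sum_i|\xi_i|=k\log 2$. ∎

**Proof of Theorem 3.5(a).** Apply Lemma 4.1 to one term at a time, conditioning on the others. This replaces the objective by $2\Psi$, where
$$\Psi(v)=\sum_{i:\,\delta_i=1}(|\xi_i|-|\xi_i-\langle x_i,v\rangle|).$$
The retained vectors span a space of dimension at most $\min\{d,\sum_i\delta_i\}$. Lemma 4.2 gives the upper bound.

For sharpness, take $z_1,\dots,z_k$ in general linear position and put $x_i=\tau^iz_i$. Let $N$ be the largest $l\le k$ for which some $v_0$ satisfies $y_i\langle z_i,v_0\rangle>0$ for all $i\le l$. Evaluate the objective at $v=\tau^{-N-1/2}v_0$. As $\tau\to0$, the first $N$ terms tend to $\log 2$ and the others tend to $0$.

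Cover's theorem [10] states that $\mathbb P(N\ge l)=2^{1-l}\sum_{q<d}\binom{l-1}{q}$ for $1\le l\le k$. So $N$ has the law of the time of the $d$-th head in fair coin tossing, truncated at $k$. Wald's identity gives $\mathbb EN=2\,\mathbb E\min\{d,\operatorname{Bin}(k,\frac12)\}$. ∎

**Proof of Theorem 3.5(b).** Apply Lemma 4.1 as before, condition on the $\delta_i$, and replace $A$ by $2A$. It remains to show that
$$\mathbb E\sup_{z\in\operatorname{range}A}\Big[\bar\Psi(z)+\langle h,z\rangle-\frac{|z|^2}{4\log 2}\Big]\le d\log 2,\qquad\bar\Psi(z):=\sup_{Av=z}\Psi(v). \tag{3}$$
The function $\bar\Psi$ is finite and concave on the range of $A$.

For each row $a_l$ of $A$, append $N$ copies of $a_l/\sqrt N$ to the design, with new logistic variables $\xi_{lq}$. They contribute $\Phi_N(Av)$, where
$$\Phi_N(z)=\sum_{l\le d}\sum_{q\le N}\big(|\xi_{lq}|-|\xi_{lq}-z_l/\sqrt N|\big).$$
Let $M_N=\max(\bar\Psi+\Phi_N)\ge0$. At most $d$ of the new indices lie in $B$, so Lemma 4.2 gives
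$$\mathbb E\Big[M_N+\min_{z\in\arg\max(\bar\Psi+\Phi_N)}(N-d)\sum_l\rho_*(z_l/\sqrt N)\Big]\le d\log 2. \tag{4}$$

The variable $|\xi|-|\xi-t|-t\operatorname{sign}\xi$ has mean $-\log\cosh t$ and absolute value at most $2|t|\mathbf 1_{\{|\xi|\le|t|\}}$. Its variance is therefore $O(|t|^3)$. By the central limit theorem, the finite-dimensional distributions of $\Phi_N$ converge to those of $\Phi(z)=\langle h,z\rangle-\frac12|z|^2$.

By Skorokhod's representation, we may assume that this convergence holds almost surely at all rational $z$, with the processes still independent of $\Psi$. Concavity makes it locally uniform. The strongly concave function $\bar\Psi+\Phi$ has a unique maximizer $\hat z$, with value $M$. Thus $M_N\to M$, and all the maximizers in (4) tend to $\hat z$. Fatou's lemma and (2) yield
$$\mathbb E\big[M+(\log 2-\tfrac12)|\hat z|^2\big]\le d\log 2 .$$

By optimality, $\hat z$ is a supergradient of $\bar\Psi+\langle h,\cdot\rangle$ at $\hat z$. Hence
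$$\bar\Psi(z)+\langle h,z\rangle-\frac{|z|^2}{4\log 2}\le M-\tfrac12|\hat z|^2+\langle\hat z,z\rangle-\frac{|z|^2}{4\log 2}\le M+(\log 2-\tfrac12)|\hat z|^2 .$$
This proves (3). ∎

### 4.2 Two comparison lemmas

**Lemma 4.3.** *Let $T\subset\mathbb R^N$ be finite, let $a_t$ be real numbers, and let $\beta>0$ satisfy $\beta\|t\|_\infty\le1$ on $T$. Let $y$ be a vector of independent fair signs and $g$ a standard Gaussian vector. Then*
$$\mathbb E\max_t(a_t+\langle t,y\rangle)\le\mathbb E\max_t(a_t+\langle t,g\rangle)+\frac{\log|T|}{\beta}+C\beta^2\max_t\sum_q|t_q|^3 .$$

*Proof.* The function $F(x)=\beta^{-1}\log\sum_te^{\beta(a_t+\langle t,x\rangle)}$ exceeds the maximum by between $0$ and $\beta^{-1}\log|T|$. Let $\nu_x$ be the probability measure on $T$ with weights proportional to the summands. Then $|\partial_q^3F(x)|\le8\beta^2\nu_x(|t_q|^3)$. Moving one coordinate of $x$ by at most $2$ changes each weight by a factor of at most $e^4$.

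Put $x=\sqrt s\,y+\sqrt{1-s}\,g$. Let $x^{(q)}$ be the same vector with $y_q$ replaced by an independent uniform variable on $[-1,1]$. Averaging over $y_q$ and integrating by parts in $g_q$ gives
$$\frac{d}{ds}\mathbb EF(x)=\frac12\sum_q\mathbb E\big[\partial_q^2F(x^{(q)})-\partial_q^2F(x)\big]\le C\beta^2\,\mathbb E\,\nu_x\Big(\sum_q|t_q|^3\Big).$$
Integrate over $s\in[0,1]$. ∎

The next lemma is the Sudakov–Fernique inequality with exceptional pairs allowed.

**Lemma 4.4.** *Let $(X_t)$ and $(Z_t)$ be centered Gaussian processes on a finite set, with all variances at most $\sigma^2$. Call a pair $t,t'$ bad if $\mathbb E(X_t-X_{t'})^2>\mathbb E(Z_t-Z_{t'})^2$. Suppose that every set of pairwise bad indices has at most $K$ elements. Then, for all real numbers $a_t$,*
$$\mathbb E\max_t(a_t+X_t)\le\mathbb E\max_t(a_t+Z_t)+\tfrac\pi2\sigma\sqrt{2\log K}.$$

*Proof.* Write $X_t=\langle x_t,\omega\rangle$ and $Z_t=\langle z_t,\omega\rangle$, where $\omega$ is standard Gaussian and every $x_t$ is orthogonal to every $z_{t'}$. By continuity we may assume that the $a_t$ are distinct. For $s\in[0,\pi/2]$, put
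$$p_t=x_t\sin s+z_t\cos s,\qquad f(s)=\mathbb E\max_t(a_t+\langle p_t,\omega\rangle).$$
The maximizer $\hat t$ is almost surely unique. Thus $f'(s)=\mathbb E\langle\dot p_{\hat t},\omega\rangle$, where $\dot p_t=dp_t/ds$ and $|\dot p_t|\le\sigma$.

Let $\Omega_t$ be the set on which $t$ is the unique maximizer, and let $\lambda>0$. Suppose that $\omega-\lambda\dot p_t=\omega'-\lambda\dot p_{t'}$ for some $\omega\in\Omega_t$ and $\omega'\in\Omega_{t'}$ with $t\ne t'$. Adding the two optimality inequalities gives
$$0<\langle p_t-p_{t'},\omega-\omega'\rangle=\lambda\sin s\cos s\,\big(|x_t-x_{t'}|^2-|z_t-z_{t'}|^2\big),$$
so the pair is bad. Hence no point lies in more than $K$ of the sets $\Omega_t-\lambda\dot p_t$. By a change of variables and Jensen's inequality,
$$K\ge\sum_t\mathbb P(\omega\in\Omega_t-\lambda\dot p_t)=\mathbb E\,e^{\lambda\langle\dot p_{\hat t},\omega\rangle-\lambda^2|\dot p_{\hat t}|^2/2}\ge e^{\lambda f'(s)-\lambda^2\sigma^2/2}.$$
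Optimizing over $\lambda$ gives $f'(s)\le\sigma\sqrt{2\log K}$. Now integrate in $s$. ∎

### 4.3 A priori bounds

Let $\mathcal G=n^{-3}\mathbb Z\cap[-n,n]$. The *position* of a real number $t$ is the list of signs of $t-g$ for $g\in\mathcal G$. It determines the rounding $[t]$ of $t$ towards zero to a point of $\mathcal G$. Since $\phi$ is increasing and $2$-Lipschitz, and $\log 2-\phi(n)\le e^{-2n}$, we have
$$\phi(\pm t)\le\phi(\pm[t])+2n^{-3}. \tag{5}$$
Let $L_{I\times J}$ be the sum (1) restricted to $I\times J$, and put $\mathcal N_{I\times J}(\Theta)=\sum_{I\times J}\min\{\Theta_{ij}^2,1\}$.

**Lemma 4.5.** *With high probability, all $I\subset[n]$, $J\subset[m]$ and $\Theta$ of rank at most $d$ satisfy*
$$L_{I\times J}(\Theta)+c\,\mathcal N_{I\times J}(\Theta)\le C(|I|+|J|)\log n .$$

*Proof.* We may assume that $I$ and $J$ are nonempty. For a fair sign $y$ and a suitable $c$,
$$\mathbb Ee^{\phi(yt)/2}=\Big(\frac{1+\operatorname{sech}t}{2}\Big)^{1/2}\le e^{-\frac c2\min\{t^2,1\}}.$$
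So for any fixed matrix, the left side of the claim exceeds $u$ with probability at most $e^{-u/2}$.

Apply (F1) to the polynomials $\langle w_i,v_j\rangle-g$. For given sizes $|I|$ and $|J|$, there are at most $n^{C(|I|+|J|)}$ choices of $I$, $J$ and the rounded submatrix. A union bound proves the claim for these rounded matrices. By (5), rounding lowers the left side by at most $o(1)$. ∎

**Lemma 4.6.** *Let $n$ be large, $\operatorname{rank}\Theta\le d$ and $\mathcal N_{[n]\times[m]}(\Theta)\le Cn\log n$. Then there are sets $I,J$ of size at most $n^{4/5}$ such that $|\Theta_{ij}|\le n^{-1/4}$ whenever $i\notin I$ and $j\notin J$.*

*Proof.* Delete every row and column along which $\sum\min\{\Theta_{ij}^2,1\}>n^{1/4}$. There are $O(n^{3/4}\log n)$ of them. Each remaining line has at most $q=(d+1)^2n^{3/4}$ entries of absolute value above $n^{-1/4}/(d+1)$.

Among the remaining entries of absolute value above $n^{-1/4}$, choose a maximal family with distinct rows and distinct columns. Say that two members $(i,j)$ and $(i',j')$ conflict if $|\Theta_{ij'}|$ or $|\Theta_{i'j}|$ exceeds $n^{-1/4}/(d+1)$. Each member conflicts with at most $2q$ others.

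If the family had more than $d(2q+1)$ members, we could greedily select $d+1$ without conflicts. They would form the diagonal of a strictly diagonally dominant submatrix, contradicting the rank bound. So the family has $O(n^{3/4})$ members. Delete their rows and columns as well. By maximality, no large entry remains. ∎

Next we make Theorem 3.5(b) uniform over designs. Let $h_1,\dots,h_m$ be independent standard Gauss vectors in $\mathbb R^d$, independent of $Y$, and define
$$\mathcal C(Y,h)=\sup_{|I|\le n^{4/5}}\ \sup_{(x_i)_{i\in I},\,A}\ \sum_{j=1}^m\Gamma\big((Y_{ij})_{i\in I},h_j;x,A\big).$$
Define $\mathcal R(Y,g)$ in the same way with rows and columns exchanged, using further Gaussian vectors $g_1,\dots,g_n$.

**Lemma 4.7.** *We have $\mathbb E(\mathcal C-2dm\log 2)_+=o(n)$ and $\mathbb E(\mathcal R-2dn\log 2)_+=o(n)$.*

*Proof.* We treat $\mathcal C$; the proof for $\mathcal R$ is the same.

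*Reduction to finitely many designs.* Each $v$ determines a list of positions of the numbers $\langle x_i,v\rangle$ and $(Av)_l$. Call two designs with the same $I$ equivalent if they produce the same set of lists as $v$ varies. By (F2), the class is determined by the signs of at most $n^C$ polynomials of bounded degree in the $O(n^{4/5})$ entries of $x$ and $A$. By (F1), there are at most $\exp(Cn^{4/5}\log n)$ classes, counting the choice of $I$. Pick a representative of each.

Suppose that $|h_j|\le\log n$. If the expression defining $\Gamma$ is nonnegative at $v$, then $|Av|<n$ and $Y_{ij}\langle x_i,v\rangle>-n$ for all $i\in I$. Here we use $\phi(t)\le\log 2+2\min\{t,0\}$. An equivalent design has a vector with the same positions, and there the expression differs by $O(n^{-2})$. Since $\Gamma\ge0$, passing to representatives changes each $\Gamma$ by $O(n^{-2})$.

The event $\max_j|h_j|>\log n$ has superpolynomially small probability. Its contribution is negligible because $\mathcal C\le nm+2\sum_j|h_j|^2$.

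*Concentration.* For a fixed design, the $m$ summands are independent and have mean at most $2d\log 2$. Moreover,
$$0\le\Gamma\le\Gamma_0+2\log 2\,|h_j|^2,$$
where $\Gamma_0$ is the value for $A=0$. By (F1) there are at most $n^C$ rounded vectors $([\langle x_i,v\rangle])_{i\in I}$. Since $\mathbb Ee^{\phi(yt)}=1$, inequality (5) gives $\mathbb Ee^{\Gamma_0}\le n^C$. Hence $\mathbb Ee^{\Gamma/4}\le n^C$, and $\Gamma$ has subexponential norm $O(\log n)$.

With $\lambda=n^{-1/10}$, it follows that $\mathbb Ee^{\lambda(\Gamma-\mathbb E\Gamma)}\le e^{C\lambda^2\log^2n}$. The positive part of the largest centered sum over the representatives therefore has mean at most
$$C\lambda^{-1}n^{4/5}\log n+C\lambda m\log^2n=o(n).\qquad∎$$

### 4.4 The main theorems

**Proof of Theorem 3.3.** Let $\varepsilon\le1$. It suffices to prove the bound with $C\varepsilon n$ in place of $\varepsilon n$. By Lemma 4.7 and Markov's inequality, with high probability over $Y$,
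$$\mathbb E_h\mathcal C+\mathbb E_g\mathcal R\le(2\log 2)\,d(n+m)+\varepsilon n. \tag{6}$$
With high probability, Lemma 4.5 and $\|Y\|\le C\sqrt n$ hold as well.

*Step 1: the spectral expansion.* Let $L(\Theta)\ge0$. Lemmas 4.5 and 4.6 provide sets $I,J$. Let $\Theta^\circ$ and $Y^\circ$ be the restrictions to $I^c\times J^c$, and put
$$H(\Theta)=L_{I\times J^c}(\Theta)+L_{I^c\times J}(\Theta),\qquad\mu=\frac{1.1}{8\log 2}.$$
Note that $2\mu+\frac1{10}<0.497$. Lemma 4.5 bounds $L_{I\times J}$ above by $o(n)$, and Theorem 3.1 applies to $\Theta^\circ$ with $\alpha=n^{-1/4}$. For large $n$ we obtain
$$L(\Theta)+\tfrac1{10}\|\Theta^\circ\|_F^2\le H(\Theta)+\langle Y^\circ,\Theta^\circ\rangle-2\mu\|\Theta^\circ\|_F^2+\varepsilon n. \tag{7}$$

Taking $A=0$ in the definitions of $\mathcal C$ and $\mathcal R$, we see from (6) that $H\le Cn$. Also $\langle Y^\circ,\Theta^\circ\rangle\le\sqrt d\,\|Y\|\,\|\Theta^\circ\|_F$. The left side of (7) is nonnegative, so $\|\Theta^\circ\|_F^2\le C_1n$, with $C_1$ independent of $\varepsilon$.

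*Step 2: passage to a Gaussian process.* Fix $I$ and $J$. Let $\mathcal S$ be the set of all $\Theta$ of rank at most $d$ with $\|\Theta^\circ\|_\infty\le n^{-1/4}$ and $\|\Theta^\circ\|_F^2\le C_1n$. Choose a maximal $\varepsilon\sqrt n$-separated subset $T$ of $\{\Theta^\circ:\Theta\in\mathcal S\}$. It is deterministic, and $\log|T|=O_\varepsilon(n)$ by (F4). For $t\in T$ define
$$a_t=\sup\big\{H(\Theta)-2\mu\|\Theta^\circ\|_F^2:\ \Theta\in\mathcal S,\ \|\Theta^\circ-t\|_F\le\varepsilon\sqrt n\big\}.$$
These numbers are finite and do not depend on $Y^\circ$. Since $\Theta^\circ-t$ has rank at most $2d$, the right side of (7) is at most $M_{I,J}+C\varepsilon n$, where
$$M_{I,J}=\max_{t\in T}\,(a_t+\langle Y^\circ,t\rangle).$$

Condition on the entries outside $Y^\circ$. By (F3), $M_{I,J}$ exceeds its conditional mean by $\varepsilon n$ with probability at most $Ce^{-c\varepsilon^2n}$. There are only $e^{o(n)}$ pairs $I,J$, so with high probability this happens for none of them.

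We bound the conditional mean by Lemma 4.3, with $\beta=n^{1/12}$ and $\sum|t_{ij}|^3\le C_1n^{3/4}$. Thus, for all $I,J$,
$$M_{I,J}\le\mathbb E_G\max_t(a_t+X_t)+2\varepsilon n,\qquad X_t=\langle G,t\rangle, \tag{8}$$
where $G$ is a standard Gaussian matrix.

*Step 3: separation of rows and columns.* For each $t$ fix a singular value decomposition $t=P_tD_tQ_t^T$, where $P_t$ and $Q_t$ have $d$ orthonormal columns. Let $g$ and $h$ be the matrices with rows $(g_i)_{i\notin I}$ and $(h_j)_{j\notin J}$. Define
$$Z_t=\sqrt{1.1}\,\big(\langle g,P_tD_t\rangle+\langle h,Q_tD_t\rangle\big).$$
We claim that Lemma 4.4 applies with $K$ independent of $n$.

For $t\ne t'$, write $O_1=P_t^TP_{t'}$ and $O_2=Q_t^TQ_{t'}$. Both matrices have norm at most one. Suppose that, for some small $\tau>0$,
$$\|D_t-D_{t'}\|_F\le\tau\sqrt n\qquad\text{and}\qquad\|O_1-O_1^T\|_\infty\le\tau. \tag{9}$$
Expanding the squares gives
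$$\|P_tD_t-P_{t'}D_{t'}\|_F^2+\|Q_tD_t-Q_{t'}D_{t'}\|_F^2-\|t-t'\|_F^2=2\operatorname{tr}\big(D_t(I_d-O_1)D_t(I_d-O_2)^T\big)+O(\tau n).$$
Replacing $O_1$ by its symmetric part costs another $O(\tau n)$. After this replacement the trace is nonnegative, because $D_t(I_d-O_1)D_t$ and the symmetric part of $I_d-O_2$ are positive semidefinite. Hence
$$\mathbb E(Z_t-Z_{t'})^2\ge1.1\,\|t-t'\|_F^2-C\tau n .$$
Since $\|t-t'\|_F^2\ge\varepsilon^2n$, a pair satisfying (9) with $\tau=c\varepsilon^2$ is not bad.

It remains to bound the size of a family in which no pair satisfies (9). Divide the family into $O_\tau(1)$ classes, within each of which the first condition holds. Order one class, and let $p_l^a$ be column $a$ of the matrix $P_t$ of its $l$-th member. Each pair $l<l'$ can be colored by an ordered pair $(a,b)$ for which
$$\langle p_l^a,p_{l'}^b\rangle-\langle p_l^b,p_{l'}^a\rangle>\tau .$$
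Take a monochromatic subset and renumber it $1,\dots,M$ in order. Applying (F5) coordinate by coordinate gives
$$\pi M\ge\sum_{l\ne l'}\frac{\langle p_l^a,p_{l'}^b\rangle}{l'-l}\ge\tau\sum_{l<l'}\frac1{l'-l}\ge\tau M(\log M-1).$$
So $M\le e^{1+\pi/\tau}$, and Ramsey's theorem bounds the size of the class in terms of $\tau$ and $d$. This proves the claim. All variances are $O(n)$, so Lemma 4.4 yields
$$\mathbb E_G\max_t(a_t+X_t)\le\mathbb E_{g,h}\max_t(a_t+Z_t)+O_\varepsilon(\sqrt n). \tag{10}$$

*Step 4: one regression per line.* Let $\Theta=WV^T\in\mathcal S$ satisfy $\|\Theta^\circ-t\|_F\le\varepsilon\sqrt n$, where $W$ and $V$ have rows $w_i$ and $v_j$. Since $P_tD_t=tQ_t$ and $Q_tD_t=t^TP_t$,
$$Z_t\le\sqrt{1.1}\,\big(\langle g,\Theta^\circ Q_t\rangle+\langle h,(\Theta^\circ)^TP_t\rangle\big)+C\varepsilon\sqrt n\,(\|g\|_F+\|h\|_F).$$
Put $A=\sqrt{1.1}\,P_t^TW_{I^c}\in\mathbb R^{d\times d}$. The rows of $\sqrt{1.1}\,(\Theta^\circ)^TP_t$ are the vectors $Av_j$ with $j\notin J$. In particular, $\sum_{j\notin J}|Av_j|^2\le1.1\|\Theta^\circ\|_F^2$. Therefore
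$$\begin{aligned}&L_{I\times J^c}(\Theta)+\sqrt{1.1}\,\langle h,(\Theta^\circ)^TP_t\rangle-\mu\|\Theta^\circ\|_F^2\\&\qquad\le\sum_{j\notin J}\Big[\sum_{i\in I}\phi(Y_{ij}\langle w_i,v_j\rangle)+\langle h_j,Av_j\rangle-\frac{|Av_j|^2}{8\log 2}\Big]\le\mathcal C(Y,h).\end{aligned}$$
The last step uses $\Gamma\ge0$ for the omitted columns. The corresponding row terms are at most $\mathcal R(Y,g)$. Consequently,
$$\mathbb E_{g,h}\max_t(a_t+Z_t)\le\mathbb E_h\mathcal C+\mathbb E_g\mathcal R+C\varepsilon n .$$
Combining this with (6), (7), (8) and (10) completes the proof. ∎

**Proof of Theorem 3.2.** Since $L(0)=0$, Theorem 3.3 gives the upper bound.

For the lower bound, fix $\varepsilon>0$. By Theorem 3.5(a), there are $k$, vectors $x_1,\dots,x_k$ and a map $\theta:\{-1,1\}^k\to\mathbb R^d$, none depending on $n$, such that
$$\mathbb E\sum_{i\le k}\phi(y_i\langle x_i,\theta(y)\rangle)\ge2d\log 2-\varepsilon .$$
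Put $R=n^{3/8}$. For $i,j\le k$ set $w_i=Rx_i$ and $v_j=Rx_j$. For $i,j>k$ set
$$w_i=R^{-1}\theta(Y_{i1},\dots,Y_{ik}),\qquad v_j=R^{-1}\theta(Y_{1j},\dots,Y_{kj}).$$

By the law of large numbers, the two off-diagonal blocks contribute at least $(2d\log 2-2\varepsilon)(n+m)$ with high probability. The $k\times k$ corner has entries $O(n^{3/4})$, so it contributes $O(n^{3/4})$ in absolute value. The remaining block has Frobenius norm $O(n^{1/4})$. By Theorem 3.1 and (F3), it also contributes $O(n^{3/4})$. Since $\varepsilon$ is arbitrary, the theorem follows. ∎

**Proof of Corollary 3.4.** Suppose that the claim fails. Then there is a sequence of matrices $Y$ and $\Theta$, with $n\to\infty$, such that $\|\Theta\|_\infty\le\alpha$ and
$$L(\Theta)\ge(2\log 2)\,d(n+m)-o(n).$$
We may choose $Y$ to satisfy Lemma 4.5 and $\|Y\|\le C\sqrt n$. We may also require, with errors $o(n)$, Theorem 3.3 and the bounds on $\mathbb E_h\mathcal C$ and $\mathbb E_g\mathcal R$ from Lemma 4.7 in each dimension up to $d$.

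On $[-\alpha,\alpha]$, the function $\log\cosh t$ is at least a positive multiple of $t^2$. So $L(\Theta)\ge0$ gives $\|\Theta\|_F=O(\sqrt n)$. By Theorem 3.3, after reordering,
$$\Theta=\begin{pmatrix}\Theta_0&\Theta_1\\\Theta_2&\Theta^\circ\end{pmatrix},\qquad\|\Theta^\circ\|_F=o(\sqrt n).$$
Pass to a subsequence along which, for $l=1,2$, exactly $d_l$ singular values of $\Theta_l$ are of order $\sqrt n$ and the rest are $o(\sqrt n)$.

Let $z_l$ lie in the corresponding right singular space of dimension $d_l$, and suppose that $\Theta(z_2,z_1)^T=0$. The lower block row gives $|z_2|\le o(1)|z_1|$, and the upper one gives $|z_1|\le O(1)|z_2|$. So both vectors vanish, and $d_1+d_2\le d$.

Truncating $\Theta_l$ to rank $d_l$ changes it by a matrix of rank at most $d$ and Frobenius norm $o(\sqrt n)$. Since $\|Y\|$ and $\|\Theta\|_F$ are $O(\sqrt n)$ and $|\tanh t|\le|t|$, this changes $L$ by $o(n)$. The two diagonal blocks contribute at most $o(n)$. The bounds on $\mathcal C$ and $\mathcal R$ with $A=0$ now give
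$$L(\Theta)\le2\log 2\,(d_1m+d_2n)+o(n)\le(2\log 2)\,d\max\{n,m\}+o(n),$$
which is a contradiction. ∎

## 5. Examples

### 5.1 A one-dimensional embedding

For $d=1$ the construction is explicit. Give the first $k$ rows the values $w_i=R\tau^i$, with $\tau$ small. If column $j>k$ starts with a run of $N_j$ equal signs, truncated at $k$, give it the value
$$v_j=R^{-1}Y_{1j}\,\tau^{-N_j-1/2}.$$
The model predicts this run almost perfectly and is almost indifferent about the rest of the column. Treat the first $k$ columns in the same way.

As $n\to\infty$ and then $\tau\to0$, the gain is $2(1-2^{-k})$ bits per parameter. Two rows and two columns already give $1.5$ bits, which beats the leading singular vectors at every aspect ratio.

### 5.2 Choosing the dimension

Suppose that $d\in\{0,\dots,d_{\max}\}$ is selected by maximizing $L_d^*-\lambda d(n+m)$, where $d_{\max}$ is fixed and $L_0^*=0$. On fair coins, Theorem 3.2 gives a sharp threshold. With high probability the rule selects $0$ if $\lambda>2\log 2$, and it selects $d_{\max}$ if $\lambda<2\log 2$.

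Akaike's criterion has $\lambda=1$, so on pure noise it selects the largest dimension offered. Applied to the spectral approximation, the same criterion selects $0$ whenever $\gamma\ne1$.

## Appendix A. Relation between the functional and negative sampling

Let $\varsigma(t)=(1+e^{-t})^{-1}$. Suppose that the pair $(i,j)$ occurs $N_{ij}^+$ times as a positive example and $N_{ij}^-$ times as a negative example. The objective of skip-gram with negative sampling is
$$\sum_{i,j}\Big(N_{ij}^+\log\varsigma(\langle w_i,v_j\rangle)+N_{ij}^-\log\varsigma(-\langle w_i,v_j\rangle)\Big).$$
Logistic PCA is the case $N^\pm_{ij}=(1\pm Y_{ij})/2$, in which every pair occurs once [4]. This is the case studied here.

Doubling the vectors $w_i$ does not change the model class, and $\log\varsigma(2t)=\phi(t)-\log 2$. The objective then becomes $L(\Theta)-nm\log 2$. Equivalently, the model assigns $Y$ a code length of $nm-L(\Theta)/\log 2$ bits. The usual likelihood ratio statistic against fair coins is $2L_d^*$.
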